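# A Short Proof of the Renewal Decision Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A component has to be kept in service for $t$ units of time, with a replacement bought at each failure. Spares of $n$ categories are in unlimited supply. A spare of category $i$ has price $C_i>0$ and an exponential lifetime with rate $\lambda_i>0$, and lifetimes are independent. Derman, Lieberman and Ross proved that the minimal expected cost is concave and piecewise linear in $t>0$, with at most $n$ pieces, and that the value of $\lambda C$ for an optimal purchase is non-increasing in the time remaining.

In Section 1 we obtain this theorem by comparing two policies. The proof needs no continuity lemma, no derivative and no analysis of switching points. In Section 2 we apply the same comparison to the discounted model, where it gives concavity and the corresponding ordering by $(\lambda+\alpha)C$.

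## 0. Statement of the Problem

One component of a system has to be kept working until a deadline $t$ units of time away. At the start, and at each failure before the deadline, we buy a spare from one of $n$ categories, each in unlimited supply. A spare of category $i$ has price $C_i>0$ and, independently of the past, an exponential lifetime with rate $\lambda_i>0$. The choice may depend on everything observed so far. The object is to minimize the expected total of the prices paid.

In Section 1 we prove the main theorem of Derman, Lieberman and Ross [3, Theorem 1], together with the interval form of the optimal policy. Their proof first establishes that the minimal cost is continuous. It then differentiates the terms of the optimality equation, determines which of several tied categories is optimal just beyond the tie, and follows the successive changes of category. We replace these steps by one comparison. Of the categories that are optimal at some shorter horizon, take one with the least $\lambda C$, and buy only that category until that horizon is reached. This beats starting with any category of larger $\lambda C$. In Section 2 we treat discounting.

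Two ingredients come from [3]. The device of charging a component at rate $\lambda C$ is used in its Section 3 to solve a different problem, in which the last price is refunded. The remark after its Theorem 1 observes that linearity and concavity follow from lack of memory *once the interval form of the policy is known*. The contribution here is a comparison that proves the interval form itself. (All references to [3] are to the 1976 report.)

Later work settles a conjecture of [3] on categories that are never used [5], and treats random horizons [4], phase-type lifetimes [1] and general lifetimes [2]. We have seen only the abstracts of these four papers. Our comparison of proofs is therefore with [3], whose proof is the simplest known to us.

## 1. Unlimited Spares of Every Category

Put $r_i=\lambda_iC_i$. Let $V(t)$ be the infimum of the expected cost when a purchase is due and $t>0$ units of time remain, and let

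$$
Q_i(t)=C_i+\int_0^t V(t-x)\,\lambda_ie^{-\lambda_ix}\,dx .
$$

Like [3], we start from the standard fact of dynamic programming that

$$
V(t)=\min_i Q_i(t), \tag{1}
$$

and that always buying the lowest-numbered minimizing category attains $V$ (see [6]; Remark 2 gives a direct proof). We call following this rule *acting optimally*. Thus $Q_i(t)$ is the expected cost of buying category $i$ and then acting optimally. Category $i$ is *optimal at $t$* if $Q_i(t)=V(t)$.

**Proposition 1:**

Let $0<s<t$. Suppose a policy starts with $t$ units of time remaining and acts optimally once at most $s$ remain. If $I(u)$ is the category in service when $u$ units remain, then the expected cost of the policy is

$$
E\int_s^t r_{I(u)}\,du\;+\;E\,Q_{I(s)}(s). \tag{2}
$$

*Proof:* By lack of memory, the component in service when $s$ units remain is as good as new. Its price and the prices of its successors therefore have total expectation $E\,Q_{I(s)}(s)$.

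The other prices belong to components that fail while more than $s$ units remain. A component of category $i$ and lifetime $X$, installed when $s+h$ units remain, $h>0$, contributes to these the conditional expected amount

$$
C_i\,P\{X<h\}=r_i\,E\min(X,h).
$$

This is $r_i$ times its expected length of service while more than $s$ units remain. Summing these non-negative terms over all such installations gives the first term of (2). Q.E.D.

**Theorem 1** (Derman, Lieberman and Ross)**:**

On $t>0$, $V$ is increasing, concave and piecewise linear with at most $n$ pieces. If $0<s<t$, category $i$ is optimal at $s$ and category $j$ is optimal at $t$, then

$$
r_j(t-s)\;\le\;V(t)-V(s)\;\le\;r_i(t-s). \tag{3}
$$

In particular, if $r_1>\dots>r_n$, as assumed in [3], then $(0,\infty)$ splits into $n$ consecutive intervals, possibly empty, such that category $k$ is optimal and $V$ has slope $r_k$ on the $k$th.

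*Proof:* Fix $t$ and $j$, and apply Proposition 1 to two policies. The first buys only category $i$ while more than $s$ units remain, and then acts optimally. It costs $r_i(t-s)+V(s)$, which must be at least $V(t)$. The second buys category $j$ and then acts optimally, so it costs exactly $V(t)$. Let $I$ refer to the second policy. Since $Q_{I(s)}(s)\ge V(s)$, we obtain

$$
E\int_s^t r_{I(u)}\,du\;\le\;V(t)-V(s)\;\le\;r_i(t-s) \tag{4}
$$

for every $s\in(0,t)$ and every $i$ optimal at $s$.

Among the categories optimal somewhere in $(0,t)$, let $m$ have the least $r_m$. Every purchase of the second policy after its first has rate $r$ at least $r_m$. If $r_j>r_m$, the integrand in (4) is thus never below $r_m$, and exceeds it during the life of the first component. This contradicts (4) with $i=m$ and $s$ a point at which $m$ is optimal. Hence $r_j\le r_m$. It follows that $r_{I(u)}\ge r_j$ throughout, and (4) gives (3).

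By (3), whenever $k$ is optimal at a point, the line of slope $r_k$ meeting the graph of $V$ at that point lies on or above the graph on both sides. There is at most one such line of each slope, since the higher of two parallel ones could not meet the graph. So $V$ is the minimum of at most $n$ increasing lines, which proves the first assertion. Finally, (3) gives $r_j\le r_i$. When $r_1>\dots>r_n$, the number of the category bought is therefore non-decreasing in the time remaining, which gives the intervals, and (3) with $i=j$ gives the slopes. Q.E.D.

*Remark 1:* Continuity of $V$ on $t>0$ is a consequence of the proof rather than an input to it. No assumption excluding dominated categories is made, and only the last sentence of the theorem requires the $r_i$ to be distinct.

*Remark 2:* For completeness we verify the standard fact (1). Fix $T>0$ and put $q=1-\exp(-T\max_i\lambda_i)<1$. The right side of (1), regarded as an operator applied to $V$, is a contraction of modulus $q$ on the bounded Borel functions on $(0,T]$ with the supremum norm. Let $W$ be its fixed point, extended by $0$ for non-positive arguments.

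For a policy started at $t\le T$, let $K_N$ be the amount spent on its first $N$ purchases (or on all of them, if there are fewer). Let $R_N$ be the time remaining at the $N$th failure, or $0$ if the deadline comes first. Induction on $N$ gives

$$
W(t)\le E\,[K_N+W(R_N)],
$$

with equality for the policy that always buys the lowest-numbered minimizing category in the equation for $W$. Since $W$ is bounded and $P\{R_N>0\}\le q^N$, letting $N\to\infty$ shows that $W=V$ and that this policy is optimal.

## 2. The Discounted Model

Now let prices be discounted at rate $\alpha>0$. Equivalently, as noted in [3, Section 4], the system is stopped by an independent accident occurring at rate $\alpha$. Let $V$ and $Q_i$ denote the discounted costs, so that the integral defining $Q_i$ acquires a factor $e^{-\alpha x}$. Equation (1) and Remark 2 hold with the same discount factors inserted. Put $\rho_i=(\lambda_i+\alpha)C_i$. The structure below is indicated in [3] by way of a differential equation.

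**Theorem 2:**

In the discounted model, let $S$ be the set of categories that are optimal at some $t>0$. There are constants $b_k\ge0$ such that

$$
V(t)=\min_{k\in S}\left\{\frac{\rho_k}{\alpha}-b_ke^{-\alpha t}\right\},\qquad t>0,
$$

and so $V$ is concave. If $0<s<t$, $i$ is optimal at $s$ and $j$ is optimal at $t$, then $\rho_j\le\rho_i$. Hence, if $\rho_1>\dots>\rho_n$, the optimal policy has the interval form of Theorem 1.

*Proof:* In the proof of Proposition 1, charge a component when it fails or the accident occurs, whichever is first. For category $i$ this happens at rate $\lambda_i+\alpha$. Let $I$ describe the policy as it would run without the accident. The system is still running when $u$ units remain with probability $e^{-\alpha(t-u)}$, independently of $I$, so (2) becomes

$$
E\int_s^t e^{-\alpha(t-u)}\rho_{I(u)}\,du\;+\;e^{-\alpha(t-s)}E\,Q_{I(s)}(s).
$$

Put $U(t)=e^{\alpha t}V(t)$ and $z(t)=e^{\alpha t}/\alpha$. After multiplication by $e^{\alpha t}$, the two policies in the proof of Theorem 1 give

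$$
E\int_s^t\rho_{I(u)}\,dz(u)\;\le\;U(t)-U(s)\;\le\;\rho_i\,\bigl(z(t)-z(s)\bigr).
$$

This is (4) with time measured by $z$. The argument following (4) shows that $\rho_j\le\rho_i$ and that $U=\min_{k\in S}(\rho_kz-b_k)$ for some constants $b_k$, the $k$th term being equal to $U$ wherever $k$ is optimal. This is the stated formula.

Buying category $k$ forever has discounted cost $C_k(1+\lambda_k/\alpha)=\rho_k/\alpha$, so $V\le\rho_k/\alpha$. Evaluating at a point where $k$ is optimal gives $b_k\ge0$. Q.E.D.

## REFERENCES

[1] ASSAF, D., "Renewal Decisions when Category Life Distributions are of Phase-Type", Math. Oper. Res. 7, 1982, 557–567.

[2] ASSAF, D. and B. LEVIKSON, "On Optimal Replacement Policies", Management Sci. 28, 1982, 1304–1312.

[3] DERMAN, C., G. J. LIEBERMAN and S. M. ROSS, "A Renewal Decision Problem", Report ORC 76-28, Operations Research Center, Univ. of Calif., Berkeley, 1976; journal version, Management Sci. 24, 1978, 554–561.

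[4] DERMAN, C. and D. R. SMITH, "Renewal Decision Problem—Random Horizon", Math. Oper. Res. 4, 1979, 225–232.

[5] SMITH, D. R., "On 'A Renewal Decision Problem'", Management Sci. 24, 1978, 562–563.

[6] STRAUCH, R., "Negative Dynamic Programming", Ann. Math. Statist. 37, 1966, 871–890.
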